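\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage[nocompress]{cite}
\usepackage{amsfonts}
\usepackage{mathtools}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Two-Vector Proof of the Multiplication and Addition Theorems for Spectrum-Moments in Deep Neural Networks}
\author{Claude}
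\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
The stability of backpropagation is often judged by the mean and variance of the squared singular values of a network's Jacobian matrix. Chen, Deng, Wang, Li and Xie compute these spectrum-moments with two main theorems, one for serial and one for parallel connections. However, their derivation needs asymptotic freeness, the S-transform, the R-transform of non-Hermitian matrices and Lagrange inversion. In this paper, we prove both theorems by elementary symmetry arguments, without invoking a result of random matrix theory or evaluating the fourth moments of a Haar matrix. For a product, we backpropagate two vectors and record their inner product and the area they span. For a sum, we apply the Pythagorean theorem. Both arguments give exact identities at finite width, for real and complex rotations alike, and the original variance formulas are their wide limits. We also state two conditions that the original derivation uses implicitly, and show that neither can be omitted.
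\end{abstract}
}

\maketitle
\IEEEdisplaynontitleabstractindextext

\IEEEraisesectionheading{\section{Introduction}\label{sec:introduction}}

\IEEEPARstart{A}{gradient} that travels through a deep neural network is multiplied by one Jacobian matrix after another, so its size is governed by the singular values of a long product. For this reason, Pennington et al. (2018) \cite{pennington} and Ling et al. (2018) \cite{ling} study the Jacobian spectrum of serial and residual networks. Chen et al. (2020) \cite{chen} keep only the mean and variance of this spectrum, which they call spectrum-moments. Their main results, the Multiplication and Addition Theorems \cite[Theorems 4.1 and 4.2]{chen}, express the spectrum-moments of a network through those of its blocks.

Although these theorems concern two moments, their proofs encode whole spectra in analytic transforms and then extract two coefficients. This raises a question: \emph{can the two moments be read directly from the rotational symmetry?}

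In this paper, we show that they can. In a rotation-invariant Hermitian matrix, all diagonal entries have one distribution and all off-diagonal entries have another. The second moment is therefore determined by a $2\times2$ corner, and this corner is the Gram matrix of two backpropagated vectors. The results are summarized below.

\textbf{Simplicity}: the complete proofs are in Appendix \ref{app:proofs}. Besides independence, they use a choice of basis, permutations and sign changes of coordinates, one rotation by $45^\circ$ and, in the complex case, one change of phase. They rely on no cited result.

\textbf{Exactness}: under just the independence and invariance prerequisites of \cite{chen}, we obtain exact identities at finite width. They have the same shape as the original formulas, which follow term by term.

\textbf{Prerequisites}: the variance formulas of \cite{chen} are printed as equalities but derived in a limit. That derivation treats normalized traces as deterministic, and treats the rotated branches of a sum as free of one another. We prove the formulas in this setting, and show that they can fail outside it.

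Table \ref{tab:notations} lists the notations, which follow \cite{chen} where possible.

\begin{table}[ht]
\caption{Notations.}
\centering
\begin{tabular}{c|l}
\hline
$\Tr$, $\tr$ & trace and normalized trace, $\tr(\bI)=1$\\
$E$, $D$ & expectation and variance\\
$\phi(\mathbf{A})$, $\varphi(\mathbf{A})$ & $E[\tr\mathbf{A}]$ and $\phi(\mathbf{A}^2)-\phi^2(\mathbf{A})$\\
$\mathbf{A}^H$, $A_{kl}$ & conjugate transpose and $(k,l)$ entry\\
$\be_1,\be_2$ & first two coordinate vectors\\
$\Delta(\bu,\bv)$ & squared area $\|\bu\|^2\|\bv\|^2-|\bu^H\bv|^2$\\
$a_i$, $c_i$ & $\phi(\bJ_i\bJ_i^T)$ and $\phi((\bJ_i\bJ_i^T)^2)$\\
\hline
\end{tabular}
\label{tab:notations}
\end{table}

\section{Related Work}

\subsection{Derivations of Spectrum-Moments}

\hspace*{14pt}\textbf{Transforms.} Ling et al. (2018) \cite{ling} derive the product rule for square matrices from the S-transform, and treat a residual block with the non-Hermitian theory in Cakmak (2012) \cite{cakmak}. Chen et al. (2020) \cite{chen} extend this to rectangular factors and to several branches. Their product rule combines asymptotic freeness with the multiplicativity of the S-transform. Their sum rule uses the additivity of symmetrized R-transforms and a Lagrange inversion to fifth order.

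\textbf{Mixed Moments.} The shortest alternative we know replaces the transforms with the formulas for fourth-order mixed moments of free variables, as in Nica \& Speicher (2006) \cite{nica}. However, the work then lies in the asymptotic freeness theorem of Voiculescu (1991) \cite{voiculescu}, or its orthogonal version \cite{collins}, and the outcome is only a limit.

\textbf{Weingarten Calculus.} One can also integrate over the Haar matrices with the formulas of Collins \& \'Sniady (2006) \cite{collins}. Collins et al. (2012) \cite{cms} do so for invariant matrices, and Guillen \& Gerken (2026) \cite{guillen} for orthogonal networks of finite width. For the present theorems, this route needs the fourth-order Weingarten coefficients, which differ between the real and complex cases, and leads to a coupled recursion for two trace moments. In our variables the recursion is triangular, and its coefficients never have to be computed. We have not seen the resulting identity \eqref{equ:mul_exact} elsewhere, although it could also be extracted from those formulas.

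\subsection{Techniques that the Proof Borrows}

\hspace*{14pt}\textbf{Lengths and Volumes.} Under independent rotation-invariant matrices, lengths and volumes are multiplied by independent factors. This is the basis of the computation of Lyapunov exponents in Newman (1986) \cite{newman}; see also Reddy (2016) \cite{reddy}. It is the closest antecedent of our argument. The length of a single vector is followed through a network by Hanin \& Nica (2018) \cite{hanin}, and as motivation in \cite[Section 4.1]{chen}. What we add is the inner product of two vectors, which carries the spectral variance.

\textbf{Symmetry and Orthogonality.} Relating fourth moments by a plane rotation is a classical device for Haar matrices; see Hiai \& Petz (2000) \cite{hiai}. Our splitting of a sum into orthogonal terms is an instance of the decomposition of Hoeffding (1948) \cite{hoeffding}. The one-line proof for the mean of a sum is that of \cite{chen}.

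\section{Rotated and Wide Networks}

In this section, we fix the setting of the theorems.

\subsection{Rotated Blocks}

Let $\bJ_1,\dots,\bJ_L$ be independent real random matrices, where $\bJ_i$ has $m_i$ rows. Their entries have finite second moments, and finite fourth moments whenever a second spectrum-moment is discussed. Let $\bU_1,\dots,\bU_L$ be Haar matrices, independent of each other and of the $\bJ_i$, and put
\begin{equation}
\bX_i:=\bU_i\bJ_i,\qquad \bC_i:=\bX_i\bX_i^H .
\end{equation}
The $\bU_i$ may be all real orthogonal or all complex unitary. We say ``unitary'' in both cases and take vectors over the corresponding field.

\begin{definition}
\textbf{($\mathbf{k^{th}}$ Moment Unitarily Invariant \cite{chen})} Let $\bJ$ be $\bJ_L\cdots\bJ_1$ or $\sum_i\bJ_i$, and let $\bX$ be the same expression in the $\bX_i$. We call $\bJ\bJ^T$ $k^{th}$ moment unitarily invariant if $\phi((\bJ\bJ^T)^p)=\phi((\bX\bX^H)^p)$ for $p=1,\dots,k$.
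\label{def:invariant}
\end{definition}

\subsection{Wide Limit}

\begin{definition}
\textbf{(Wide Limit)} A wide limit is a sequence of networks with $L$ fixed along which, for $1\le i\le L$, we have $m_i\to\infty$, the numbers $m_L/m_i$ and $c_i$ stay bounded, and $D[\tr(\bJ_i\bJ_i^T)]\to0$.
\label{def:wide}
\end{definition}

This asks no more than the convention of \cite{chen}. There, the ratios of widths are treated as constants, and the limit of the empirical moment $\tr(\bS^k)$ is identified with its expectation \cite[Lemma A.1]{chen}. Apply this to $\bS=\bJ_i\bJ_i^T$ with $k=1,2$. The nonnegative variables $\tr(\bS^2)$ converge in probability and in expectation to the same constant, so they are uniformly integrable. They dominate $(\tr\bS)^2$, whence $D[\tr\bS]\to0$. Definition \ref{def:wide} needs no higher moment, limiting spectrum or bound on operator norms.

\section{Analysis of Spectrum-Moments}

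In this section, we explain the idea of the proof, state the two theorems and examine their prerequisites.

\subsection{Inspiration: Propagation of Two Gradients}\label{sec:inspiration}

Call a random matrix $\bX$ with $m$ rows \emph{left-invariant} if $\bV\bX$ has the distribution of $\bX$ for every fixed unitary $\bV$. Each $\bX_i$ is left-invariant, and so is $\bX_L\cdots\bX_1$. For $\bC=\bX\bX^H$, put $a:=E[C_{11}]$ and, when $m\ge2$,
\begin{equation}
\begin{split}
&d:=E[C_{11}^2],\qquad s:=E[|C_{12}|^2],\\
&q:=E[C_{11}C_{22}-|C_{12}|^2].
\end{split}
\label{equ:dsq}
\end{equation}
Since $\Tr(\bC^2)=\sum_{k,l}|C_{kl}|^2$ and the rows of $\bX$ can be permuted,
\begin{equation}
\phi(\bC)=a,\qquad \phi(\bC^2)=d+(m-1)s.
\label{equ:entries}
\end{equation}
We write $d_i,s_i,q_i$ for the numbers \eqref{equ:dsq} of $\bX_i$. As $\bC_i$ and $\bJ_i\bJ_i^T$ have the same eigenvalues, $\phi(\bC_i)=a_i$ and
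\begin{equation}
s_i=\frac{c_i-d_i}{m_i-1}.
\label{equ:s}
\end{equation}

Now $C_{11}$ is the squared length of the backpropagated vector $\bX^H\be_1$, and $C_{12}$ is its inner product with $\bX^H\be_2$. These two vectors start out orthogonal. We will see that, up to scale, block $i$ adds $s_i\approx\varphi(\bJ_i\bJ_i^T)/m_i$ to their mean squared inner product. Equation \eqref{equ:entries} then multiplies the total by $m_L-1$. This is the origin of the weights $m_L/m_i$ below.

\subsection{Main Theorems}

The Addition Theorem has an R-diagonality prerequisite, which appears in \cite{chen} in two forms. We allow either.

\begin{definition}
\textbf{(R-diagonal Branches)} Square matrices $\bX_1,\dots,\bX_L$ are R-diagonal branches if $\bX_i=\bV_i\bY_i$, with $\bV_i$ Haar unitary and asymptotically free of $\bY_i$, and one of the following holds:
\begin{itemize}
\item[(a)] $\bY_i=(\bX_i\bX_i^H)^{1/2}$ for all $i$;
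\item[(b)] $\bY_i=(\bX_i^H\bX_i)^{1/2}$ for all $i$, and the pairs $\{\bX_i,\bX_i^H\}$ are asymptotically free of one another.
\end{itemize}
\label{def:rdiagonal}
\end{definition}

Form (a) is \cite[Definition 4.4]{chen} as printed. Form (b) has the usual polar decomposition, and is the hypothesis of \cite[Lemma A.6]{chen}, through which the original proof uses R-diagonality. From the definition of freeness we need only its shortest instance: for $i\ne j$,
\begin{equation}
\phi\big((\bX_i^H\bX_i-a_i\bI)(\bX_j^H\bX_j-a_j\bI)\big)\to0.
\label{equ:free}
\end{equation}

\begin{theorem}
\textbf{(Multiplication).} Let $\bJ=\bJ_L\cdots\bJ_1$ with independent $\bJ_i\in\mathbb{R}^{m_i\times m_{i-1}}$. If $\bJ\bJ^T$ is $1^{st}$ moment unitarily invariant, then
\begin{equation}
\phi(\bJ\bJ^T)=\prod_i\phi(\bJ_i\bJ_i^T).
\label{equ:mul_mean}
\end{equation}
If it is $2^{nd}$ moment unitarily invariant and $m_1,\dots,m_L\ge2$, then
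\begin{equation}
\begin{split}
&\phi\big((\bJ\bJ^T)^2\big)=\prod_i d_i\\
&\qquad+\sum_i\frac{m_L-1}{m_i-1}(c_i-d_i)\prod_{j<i}d_j\prod_{j>i}q_j ,
\end{split}
\label{equ:mul_exact}
\end{equation}
and in the wide limit
\begin{equation}
\varphi(\bJ\bJ^T)=\phi^2(\bJ\bJ^T)\sum_i\frac{m_L}{m_i}\frac{\varphi(\bJ_i\bJ_i^T)}{\phi^2(\bJ_i\bJ_i^T)}+o(1).
\label{equ:mul_var}
\end{equation}
(Proof: Appendix \ref{proof:mul})
\label{theorem:mul}
\end{theorem}

If some $a_i$ vanishes, Equation \eqref{equ:mul_var} is read with its denominators cancelled by means of \eqref{equ:mul_mean}.

\begin{theorem}
\textbf{(Addition).} Let $\bJ=\sum_i\bJ_i$ with independent $\bJ_i\in\mathbb{R}^{m\times n}$. If $E[\bJ_i]=\mathbf{0}$ for all but at most one $i$, then
\begin{equation}
\phi(\bJ\bJ^T)=\sum_i\phi(\bJ_i\bJ_i^T).
\label{equ:add_mean}
\end{equation}
If $\bJ\bJ^T$ is $2^{nd}$ moment unitarily invariant, then, whatever the means,
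\begin{equation}
\varphi(\bJ\bJ^T)=\sum_i\varphi(\bJ_i\bJ_i^T)+\Big(1+\frac{\epsilon}{m}\Big)\sum_{i\ne j}g_{ij},
\label{equ:add_exact}
\end{equation}
where the last sum is over ordered pairs, $g_{ij}:=\frac1mE[\Tr(\bJ_i^T\bJ_i\bJ_j^T\bJ_j)]$, and $\epsilon$ is $1$ for real and $0$ for complex rotations. If moreover the $\bU_i\bJ_i$ are R-diagonal branches, then in the wide limit
\begin{equation}
\begin{split}
&\varphi(\bJ\bJ^T)=\phi^2(\bJ\bJ^T)\\
&\qquad+\sum_i\big(\varphi(\bJ_i\bJ_i^T)-\phi^2(\bJ_i\bJ_i^T)\big)+o(1).
\end{split}
\label{equ:add_var}
\end{equation}
(Proof: Appendix \ref{proof:add})
\label{theorem:add}
\end{theorem}

Equations \eqref{equ:mul_mean}, \eqref{equ:mul_var}, \eqref{equ:add_mean} and \eqref{equ:add_var} are the four conclusions of \cite[Theorems 4.1 and 4.2]{chen}. The exact identities \eqref{equ:mul_exact} and \eqref{equ:add_exact} are the steps by which we reach the two variance formulas. Those two formulas remain valid when Definition \ref{def:invariant} holds only up to $o(1)$, since it serves only to replace $\bJ$ by $\bX$.

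\subsection{Discussion of Prerequisites}

Three examples show why the variance formulas must be read as above. The proofs do not depend on them.

\textbf{Finite Width.} Let $\bJ_1,\bJ_2$ be $m\times m$ with i.i.d. $N(0,1/m)$ entries. They are left-invariant under real rotations, with $a_i=1$, $d_i=1+2/m$, $s_i=1/m$ and $q_i=1-1/m$. For their product, Equation \eqref{equ:mul_exact} gives $\varphi(\bJ\bJ^T)=2+3/m+3/m^2$, whereas the main term of \eqref{equ:mul_var} is $2+2/m$. So the $o(1)$ cannot be removed.

\textbf{Fluctuating Traces.} Let $\bJ_i=\xi_i\bI$ for $i=1,2$, with independent $\xi_i$ uniform on $\{0,\sqrt2\}$. The product satisfies Definition \ref{def:invariant} for every $k$. At every width $\varphi(\bJ\bJ^T)=3$, whereas the main term of \eqref{equ:mul_var} is $2$. So Theorem \ref{theorem:mul} needs the last condition of Definition \ref{def:wide}. Theorem \ref{theorem:add} does not use it.

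\textbf{Aligned Branches.} Let $\bJ_i=\bV_i\bP$ for $i=1,2$, where the $\bV_i$ are independent Haar orthogonal matrices and $\bP$ is a fixed orthogonal projection of rank $m/2$. The sum satisfies Definition \ref{def:invariant} with real rotations. Each $\bU_i\bJ_i$ on its own is R-diagonal in the usual sense, since a Haar matrix is asymptotically free of $\bP$ \cite{collins}. Here $a_i=c_i=g_{12}=1/2$, so Equation \eqref{equ:add_exact} gives $\varphi(\bJ\bJ^T)=3/2+1/m$, whereas the main term of \eqref{equ:add_var} is $1$. So mutual freeness cannot simply be deleted from form (b).

\begin{remark}
R-diagonality can be replaced by a condition that is easier to check. Suppose that $E[\bJ_i^T\bJ_i]$ is a multiple of $\bI$ for all but at most one $i$; such $\bJ_i$ are called expectant orthogonal in \cite{chen}. Taking traces shows that the multiple is $ma_i/n$, so $g_{ij}=\frac mn a_ia_j$ for $i\ne j$. Equation \eqref{equ:add_exact} then gives \eqref{equ:add_var} when $m=n$, and covers rectangular branches as well.
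\end{remark}

\section{Conclusion}

In this paper, we prove the Multiplication and Addition Theorems of \cite{chen} directly from rotational symmetry. In a serial network, the spectral variance is the accumulated squared inner product of two gradients. In a parallel block, it is a sum of orthogonal contributions from single branches and pairs of branches. Both descriptions lead to exact identities at finite width. As in \cite{chen}, independence and moment invariance of the blocks are hypotheses, which have to be checked for a given architecture.

\appendices
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{theorem:mul}}\label{proof:mul}

We begin with two lemmas on a single left-invariant matrix $\bX$, with $\bC,a,d,s,q$ as in Section \ref{sec:inspiration}.

\begin{lemma}
For fixed vectors $\bu,\bv$, let $\bu'=\bX^H\bu$ and $\bv'=\bX^H\bv$. Then $E[\|\bu'\|^2]=a\|\bu\|^2$ and, if $m\ge2$,
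\begin{equation}
\begin{split}
E[\|\bu'\|^4]&=d\,\|\bu\|^4,\\
E[\Delta(\bu',\bv')]&=q\,\Delta(\bu,\bv),\\
E[|(\bu')^H\bv'|^2]&=d\,|\bu^H\bv|^2+s\,\Delta(\bu,\bv).
\end{split}
\end{equation}
\label{lemma:step}
\end{lemma}

\begin{proof}
By left-invariance we may choose the basis so that $\bu=r\be_1$ with $r\ge0$ and, if $m\ge2$, $\bv=\alpha\be_1+\beta\be_2$. Then $\bu^H\bv=r\alpha$, $\Delta(\bu,\bv)=r^2|\beta|^2$, and
\begin{equation}
\begin{split}
\|\bu'\|^2&=r^2C_{11},\\
\Delta(\bu',\bv')&=r^2|\beta|^2\,(C_{11}C_{22}-|C_{12}|^2),\\
(\bu')^H\bv'&=r\alpha\, C_{11}+r\beta\, C_{12}.
\end{split}
\end{equation}
The middle line holds because the term $\alpha\bX^H\be_1$ of $\bv'$ is parallel to $\bu'$ and adds no area. Negating the second row of $\bX$ fixes $C_{11}$ and negates $C_{12}$, so $E[C_{11}C_{12}]=0$. The claims now follow from the definitions of $a,d,s,q$.
\end{proof}

\begin{lemma}
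If $m\ge2$, then $q\le E[(\tr\bC)^2]\le d\le q+3s$.
\label{lemma:squeeze}
\end{lemma}

\begin{proof}
The vectors $(\be_1\pm\be_2)/\sqrt2$ are orthonormal, so $\frac12(\be_1+\be_2)^H\bC(\be_1-\be_2)$ is distributed as $C_{12}$. Its real part is $\frac12(C_{11}-C_{22})$. Since $E[C_{11}C_{22}]=q+s$, we get
\begin{equation}
0\le d-(q+s)=\tfrac12E[(C_{11}-C_{22})^2]\le2s.
\end{equation}
Finally, $E[(\tr\bC)^2]=\frac1m d+(1-\frac1m)(q+s)$ lies between $q+s$ and $d$.
\end{proof}

By Definition \ref{def:invariant}, we may replace $\bJ$ with $\bX=\bX_L\cdots\bX_1$. Start from $\bu_L=\be_1$ and, for the second moment, $\bv_L=\be_2$, and backpropagate:
\begin{equation}
\bu_{i-1}=\bX_i^H\bu_i,\qquad \bv_{i-1}=\bX_i^H\bv_i .
\end{equation}
The $(1,1)$ and $(1,2)$ entries of $\bX\bX^H$ are $\|\bu_0\|^2$ and $\bu_0^H\bv_0$. As $\bX_i$ is independent of $(\bu_i,\bv_i)$, Lemma \ref{lemma:step} applies conditionally at each step.

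\textbf{Mean.} The lemma gives $E[\|\bu_0\|^2]=\prod_ia_i$, which by \eqref{equ:entries} is Equation \eqref{equ:mul_mean}.

\textbf{Second Moment.} In the same way,
\begin{equation}
E[\|\bu_0\|^4]=\prod_id_i,\qquad E[\Delta(\bu_i,\bv_i)]=\prod_{j>i}q_j .
\end{equation}
Hence $y_i:=E[|\bu_i^H\bv_i|^2]$ satisfies $y_L=0$ and $y_{i-1}=d_iy_i+s_i\prod_{j>i}q_j$, so that
\begin{equation}
y_0=\sum_is_i\prod_{j<i}d_j\prod_{j>i}q_j .
\end{equation}
Equation \eqref{equ:entries} for $\bX$ reads $\phi((\bX\bX^H)^2)=\prod_id_i+(m_L-1)y_0$. With \eqref{equ:s}, this is Equation \eqref{equ:mul_exact}.

\textbf{Wide Limit.} We have $s_i\le c_i/(m_i-1)\to0$ and $E[(\tr\bC_i)^2]=a_i^2+o(1)$. By Lemma \ref{lemma:squeeze}, both $d_i$ and $q_i$ equal $a_i^2+o(1)$. Also $(m_L-1)/(m_i-1)=m_L/m_i+o(1)$. All these quantities are bounded, since $a_i^2\le c_i$. So \eqref{equ:mul_exact} becomes
\begin{equation}
\begin{split}
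&\phi\big((\bJ\bJ^T)^2\big)-\prod_ia_i^2\\
&\qquad=\sum_i\frac{m_L}{m_i}(c_i-a_i^2)\prod_{j\ne i}a_j^2+o(1),
\end{split}
\end{equation}
which by \eqref{equ:mul_mean} is Equation \eqref{equ:mul_var}. \qed

\subsection{Proof of Theorem \ref{theorem:add}}\label{proof:add}

\hspace*{14pt}\textbf{Mean.} For $i\ne j$, we have $\phi(\bJ_i\bJ_j^T)=\tr(E[\bJ_i]E[\bJ_j]^T)=0$. Expanding $\bJ\bJ^T$ gives Equation \eqref{equ:add_mean}.

\textbf{Second Moment.} By Definition \ref{def:invariant}, we may replace $\bJ$ with $\bX=\sum_i\bX_i$. With $\bZ_{ij}:=\bX_i\bX_j^H$,
\begin{equation}
\bX\bX^H-\sum_ia_i\bI=\sum_i(\bC_i-a_i\bI)+\sum_{i<j}(\bZ_{ij}+\bZ_{ij}^H).
\end{equation}
Negating and permuting rows shows that $E[\bX_i]=\mathbf{0}$ and $E[\bC_i]=a_i\bI$. So each bracket on the right vanishes when averaged over any one of the $\bX_k$ that it involves. In particular, $\phi(\bX\bX^H)=\sum_ia_i$. For two different brackets, some $\bX_k$ occurs in exactly one, so their product has mean zero. The Pythagorean theorem gives
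\begin{equation}
\varphi(\bX\bX^H)=\sum_i\varphi(\bC_i)+\sum_{i<j}\phi\big((\bZ_{ij}+\bZ_{ij}^H)^2\big).
\label{equ:pythagoras}
\end{equation}

Fix $i<j$ and write $\bZ=\bZ_{ij}$. By cyclicity of the trace, $\phi(\bZ\bZ^H)=g_{ij}$. The distribution of $\bZ$ is unchanged by a fixed unitary factor on either side. Hence its entries are identically distributed, and $E[|Z_{11}|^2]=g_{ij}/m$. Negating row $k$ shows that $E[Z_{kl}Z_{lk}]=0$ for $k\ne l$, so $\phi(\bZ^2)=E[Z_{11}^2]$. This is $g_{ij}/m$ in the real case. It is $0$ in the complex case, where $\sqrt{-1}\,\bZ$ is distributed as $\bZ$. Therefore
\begin{equation}
\begin{split}
\phi\big((\bZ+\bZ^H)^2\big)&=2\phi(\bZ\bZ^H)+2\,\mathrm{Re}\,\phi(\bZ^2)\\
&=2(1+\epsilon/m)\,g_{ij},
\end{split}
\end{equation}
and \eqref{equ:pythagoras} is Equation \eqref{equ:add_exact}.

\textbf{Wide Limit.} Now $m=n$, and $g_{ij}=\phi(\bX_i^H\bX_i\bX_j^H\bX_j)$. In form (a) of Definition \ref{def:rdiagonal}, $\bX_i^H\bX_i=\bY_i^2=\bC_i$ has mean $a_i\bI$, so $g_{ij}=a_ia_j$ by independence. In form (b), Equation \eqref{equ:free} says that $g_{ij}=a_ia_j+o(1)$. In either case, as the $a_i$ are bounded, the last term of \eqref{equ:add_exact} equals
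\begin{equation}
\sum_{i\ne j}a_ia_j+o(1)=\phi^2(\bJ\bJ^T)-\sum_ia_i^2+o(1),
\end{equation}
which gives Equation \eqref{equ:add_var}. \qed

\end{document}
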